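# An elementary proof of the Adly–Rockafellar sensitivity theorem for monotone inclusions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Consider a parametrized inclusion in a Hilbert space, governed by the sum of a uniformly Lipschitz, uniformly strongly monotone map and a maximal monotone operator. Adly and Rockafellar showed that its solution is right-differentiable if the right-hand side is right-differentiable, the map is semi-differentiable and the operator has a maximal monotone proto-derivative. The derivative is then the unique solution of a linearized inclusion. We derive this theorem from one inequality, evaluated at two points. Given the solution curve, the only theorem used is that bounded sequences have weakly convergent subsequences. The proof needs no resolvent, no calculus of proto-derivatives and no existence theorem for the linearized inclusion. A third evaluation of the inequality extends the result to non-Lipschitz maps in reflexive Banach spaces, provided the perturbed problems have solutions.

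**AMS Subject Classifications:** 49J53; 49J52; 47H05; 47J22.

**Key words and phrases:** Sensitivity analysis; variational inclusions; maximal monotone operators; semi-differentiability; proto-differentiability; weak convergence.

## 1 Introduction

Variational inequalities, complementarity systems and convex optimality conditions can all be written as generalized equations, in which a single-valued map is added to a set-valued one. When the data move, one would like to compute the velocity of the solution by differentiating the equation. Robinson's implicit function theorem [10] is a starting point for the stability theory of such problems. Rockafellar [11] gave a meaning to the derivative of the set-valued term, the proto-derivative, through limits of graphs of difference quotients. This notion was applied to generalized equations by Levy and Rockafellar [7], and to variational inequalities with a moving convex potential by Adly and Bourdin [2].

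Let $\mathcal H$ be a real Hilbert space and let $\delta>0$. For $t\in[0,\delta)$ we consider the inclusion

$$\xi(t)\in A(t,x(t))+B(t,x(t)), \tag{1.1}$$

where $A(t,\cdot)$ is Lipschitz and strongly monotone, uniformly in $t$, and $B(t,\cdot)$ is maximal monotone. Write

$$x_0=x(0),\qquad x_0^*=\xi(0)-A(0,x_0)\in B(0,x_0).$$

Suppose that $\xi'(0)$, the semi-derivative $D_sA(x_0)$ and the proto-derivative $D_pB(x_0|x_0^*)$ exist, and that the last is maximal monotone. The main theorem of Adly and Rockafellar [3, Theorem 3.1] says that the right derivative $x'(0)$ exists and is the only solution $w$ of the linearized inclusion

$$\xi'(0)\in D_sA(x_0)(w)+D_pB(x_0|x_0^*)(w). \tag{1.2}$$

Their proof differentiates the generalized resolvent $(A+B)^{-1}$ by means of a sum rule and an inversion rule for proto-derivatives. Wachsmuth [12, Theorem 12] obtained a local version without these rules, assuming instead that the resolvent of $B$ is directionally differentiable. A separate result [12, Lemma 16] identifies that assumption with the one above. Both proofs need a solution of (1.2) in advance, and both take it from the existence theory for maximal monotone operators, which rests on Minty's theorem [8].

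Our aim is to prove the theorem directly from the definitions. Adding the monotonicity inequalities for $A$ and $B$ gives one inequality, (3.2) below, containing a free point $v$. A first choice of $v$ shows that the difference quotients of $x$ are bounded and converge to any solution of (1.2). A second choice shows that a weak cluster point of these quotients is such a solution.

The ingredients have predecessors. The first choice of $v$ is the counterpart of the closing estimates in [3] and [12]. The second belongs to the monotonicity method of Minty and Browder, in the form used by Brezis, Crandall and Pazy [5]; for limits along graph-convergent operators see Attouch [4]. In sensitivity analysis the closest argument is that of Christof and Wachsmuth [6, Theorem 2.13]. They also extract a weak limit of difference quotients, test with the limit itself, and obtain solvability of the linearized problem as a by-product. They treat variational inequalities with a fixed potential, and require a *linear* first-order expansion of $A$. Wachsmuth [12, Remark 13(iii)] considers weak limits for general inclusions, and observes that expanding $A$ along a weakly convergent sequence needs a stronger differentiability assumption. We avoid this obstacle by taking a weak limit of the quotients of $A$ as well, and identifying it only after strong convergence has been proved.

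Section 2 fixes the definitions. Section 3 contains the proof and a comparison with the earlier ones. Section 4 applies the argument to non-Lipschitz maps in reflexive spaces, and Section 5 closes with a few comments.

## 2 Background on monotone operators and generalized derivatives

An operator $M:\mathcal H\rightrightarrows\mathcal H$, with graph $\operatorname{gph}M=\{(w,w^*):w^*\in M(w)\}$, is *monotone* if $\langle q^*-w^*,q-w\rangle\ge0$ for any two points $(q,q^*)$ and $(w,w^*)$ of its graph. It is *maximal monotone* if, in addition, no point can be added to the graph without destroying monotonicity, that is,

$$\langle q^*-w^*,q-w\rangle\ge0\ \text{ for all }(w,w^*)\in\operatorname{gph}M\quad\Longrightarrow\quad(q,q^*)\in\operatorname{gph}M. \tag{2.1}$$

In particular, the graph of a maximal monotone operator is nonempty.

For positive constants $k$ and $\alpha$, a map $F:\mathcal H\to\mathcal H$ is *$k$-Lipschitz*, respectively *$\alpha$-strongly monotone*, if for all $u,v\in\mathcal H$

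$$\|F(u)-F(v)\|\le k\|u-v\|,\qquad\text{respectively}\qquad\langle F(u)-F(v),u-v\rangle\ge\alpha\|u-v\|^2 .$$

We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. Every bounded sequence in $\mathcal H$ has a weakly convergent subsequence, and $\langle a_n,b_n\rangle\to\langle a,b\rangle$ whenever $a_n\rightharpoonup a$ and $b_n\to b$. Derivatives at $t=0$ are right derivatives in norm.

The next two notions go back to Penot [9] and Rockafellar [11]. We use the parameter-dependent forms of [2, 3].

**Definition 2.1 (Semi-differentiability).** *A map $A:[0,\delta)\times\mathcal H\to\mathcal H$ is semi-differentiable at $x_0$ if, for each $v\in\mathcal H$, the following limit exists in norm:*

$$D_sA(x_0)(v)=\lim_{t\downarrow0,\ v'\to v}\frac{A(t,x_0+tv')-A(0,x_0)}{t}.$$

**Definition 2.2 (Proto-differentiability).** *Let $B:[0,\delta)\times\mathcal H\rightrightarrows\mathcal H$ and $x_0^*\in B(0,x_0)$, and put*

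$$G_t=\{(w,w^*):\ x_0^*+tw^*\in B(t,x_0+tw)\},\qquad 0<t<\delta.$$

*Let $G$ be the set of pairs $(w,w^*)$ whose distance to $G_{t_n}$ tends to $0$ for some sequence $t_n\to0$ in $(0,\delta)$. We call $B$ proto-differentiable at $x_0$ relative to $x_0^*$ if each pair in $G$ has this property for every such sequence. The proto-derivative $D_pB(x_0|x_0^*)$ is then the operator with graph $G$.*

In other words, $G_t$ converges to $G$ in the sense of Painlevé–Kuratowski.

**Remark 2.1.** The theorem of [3] starts from the solution curve of (1.1), whose existence is classical. Indeed, let $M$ be maximal monotone and let $F$ be $k$-Lipschitz and $\alpha$-strongly monotone. By Minty's theorem [8], $(\mathrm{Id}+\lambda M)^{-1}$ is everywhere defined and nonexpansive for each $\lambda>0$. For $\lambda=\alpha/k^2$ the map $v\mapsto(\mathrm{Id}+\lambda M)^{-1}(v-\lambda F(v))$ is therefore a contraction, and its fixed point is the unique zero of $F+M$. This applies to $F=A(t,\cdot)-\xi(t)$ and $M=B(t,\cdot)$. The proofs below make no use of this remark.

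## 3 Differentiability of the solution via a single inequality

The following statement contains [3, Theorem 3.1], which is the case where every $B(t,\cdot)$ is maximal monotone.

**Theorem 3.1.** *Let $A:[0,\delta)\times\mathcal H\to\mathcal H$, $B:[0,\delta)\times\mathcal H\rightrightarrows\mathcal H$ and $\xi,x:[0,\delta)\to\mathcal H$. Suppose that, for every $t$, the map $A(t,\cdot)$ is $k$-Lipschitz and $\alpha$-strongly monotone, $B(t,\cdot)$ is monotone, and $x(t)$ solves (1.1). Put $x_0=x(0)$ and $x_0^*=\xi(0)-A(0,x_0)$, and assume that*

(i) *$\xi'(0)$ exists;*

(ii) *$A$ is semi-differentiable at $x_0$;*

(iii) *$B$ is proto-differentiable at $x_0$ relative to $x_0^*$, with $D_pB(x_0|x_0^*)$ maximal monotone.*

*Then $x'(0)$ exists and is the unique solution of (1.2). That is,*

$$x'(0)=\big(D_sA(x_0)+D_pB(x_0|x_0^*)\big)^{-1}(\xi'(0)).$$

**Proof.** Put $F=D_sA(x_0)-\xi'(0)$ and $G=\operatorname{gph}D_pB(x_0|x_0^*)$, so that (1.2) reads $(w,-F(w))\in G$. Take any sequence $t_n\to0$ in $(0,\delta)$ and set

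$$F_n(v)=\frac{A(t_n,x_0+t_nv)-A(0,x_0)}{t_n}-\frac{\xi(t_n)-\xi(0)}{t_n},\qquad q_n=\frac{x(t_n)-x_0}{t_n},\qquad q_n^*=-F_n(q_n).$$

Each $F_n$ is $k$-Lipschitz and $\alpha$-strongly monotone. By (i) and (ii),

$$v_n\to v\quad\Longrightarrow\quad F_n(v_n)\to F(v). \tag{3.1}$$

Since $x_0^*+t_nq_n^*=\xi(t_n)-A(t_n,x(t_n))$, inclusion (1.1) says that $(q_n,q_n^*)\in G_{t_n}$.

Let $(w,w^*)\in G$. By (iii) there are $(w_n,w_n^*)\in G_{t_n}$ converging to $(w,w^*)$. Monotonicity of $B(t_n,\cdot)$ and strong monotonicity of $F_n$ give, for every $v\in\mathcal H$,

$$0\le\langle q_n^*-w_n^*,\,q_n-w_n\rangle,\qquad \alpha\|q_n-v\|^2\le\langle q_n^*+F_n(v),\,v-q_n\rangle .$$

When we add these, the product $\langle q_n^*,q_n\rangle$ cancels:

$$\alpha\|q_n-v\|^2\le\langle F_n(v),v-q_n\rangle+\langle w_n^*,w_n-q_n\rangle+\langle q_n^*,v-w_n\rangle. \tag{3.2}$$

*Step 1: any solution of (1.2) is the derivative.* With $v=w_n$, (3.2) yields $\alpha\|q_n-w_n\|\le\|F_n(w_n)+w_n^*\|$. Hence, by (3.1),

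$$\alpha\limsup_n\|q_n-w\|\le\|F(w)+w^*\|\qquad\text{for all }(w,w^*)\in G. \tag{3.3}$$

If $w$ solves (1.2), we can take $w^*=-F(w)$ and get $q_n\to w$. As $(t_n)$ is arbitrary, $x'(0)$ then exists and equals $w$. In particular, (1.2) has at most one solution.

*Step 2: (1.2) has a solution.* Since $G\neq\emptyset$, (3.3) shows that $(q_n)$ is bounded. So is $(q_n^*)$, because $\|q_n^*\|\le\|F_n(0)\|+k\|q_n\|$. Pass to a subsequence along which $q_n\rightharpoonup q$ and $q_n^*\rightharpoonup q^*$, and take $v=q$ in (3.2). Each product on the right then has one strongly and one weakly convergent factor, and the first product tends to $0$. Thus

$$\alpha\limsup_n\|q_n-q\|^2\le\langle q^*-w^*,\,q-w\rangle\qquad\text{for all }(w,w^*)\in G. \tag{3.4}$$

The left side is nonnegative, so $(q,q^*)\in G$ by maximality (2.1). We may therefore take $(w,w^*)=(q,q^*)$ in (3.4), which gives $q_n\to q$. Now (3.1) gives $q_n^*=-F_n(q_n)\to-F(q)$. Hence $(q,-F(q))=(q,q^*)\in G$, and $q$ solves (1.2). ■

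**Remark 3.1 (Comparison with the earlier proofs).** The argument of [3] rests on the following auxiliary facts:

(a) the inversion and sum rules for proto-derivatives [3, Remark 2.3 and Proposition 2.1], and the resulting formula for the proto-derivative of $(A+B)^{-1}$ [3, Lemma 3.1];

(b) the Lipschitz continuity of generalized resolvents [3, (2.3)];

(c) the Lipschitz continuity and strong monotonicity of $D_sA(x_0)$ [3, Remark 2.2];

(d) the existence result recalled in Remark 2.1 above, applied to (1.2).

To reach the same theorem through [12], one uses (c), (d) and a local form of (b) [12, Theorem 4]. In place of (a), one represents the derivative of a resolvent as a resolvent [12, Lemma 9] and translates the hypotheses [12, Lemma 16]. The proof of that translation in turn draws on the calculus of [3].

Here inequality (3.2) does the work of all four items. Step 1 replaces (a) and (b). Step 2 replaces (c) and (d), using the definition of maximality where the earlier proofs need Minty's theorem. If one grants (c) and (d), as [3] and [12] do, then (1.2) is known to be solvable and our proof is already complete at the end of Step 1.

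## 4 Application to non-Lipschitz inclusions in reflexive spaces

Let $X$ be a real reflexive Banach space. The definitions of Section 2 make sense for operators from $X$ to $X^*$, with $\langle\cdot,\cdot\rangle$ the duality pairing. In the proof above, the Lipschitz constant served only to bound $(q_n^*)$. A third choice of $v$ in (3.2) provides this bound without it.

**Theorem 4.1.** *Let $A:[0,\delta)\times X\to X^*$, $B:[0,\delta)\times X\rightrightarrows X^*$ and $\xi:[0,\delta)\to X^*$. Suppose that, for every $t$, the map $A(t,\cdot)$ is $\alpha$-strongly monotone, $B(t,\cdot)$ is monotone, and (1.1) has a solution $x(t)\in X$. If (i)–(iii) of Theorem 3.1 hold, then $x'(0)$ exists and is the unique solution of (1.2).*

**Proof.** We keep the notation of the previous proof. The derivation of (3.1)–(3.3) and the conclusion of Step 1 are unchanged, and $(q_n)$ is again bounded.

Fix $(w,w^*)\in G$ and its approximating sequence $(w_n,w_n^*)$. By (i) and Definition 2.1 in the direction $w$, there are $r>0$ and $N$ such that

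$$\|F_n(v)\|\le\|F(w)\|+1\qquad\text{whenever } n\ge N \text{ and } \|v-w\|\le2r .$$

Increase $N$ so that $\|w_n-w\|\le r$ for $n\ge N$. For such $n$ and any $e\in X$ with $\|e\|\le r$, take $v=w_n-e$ in (3.2) and discard the left side. This gives

$$\langle q_n^*,e\rangle\le\big(\|F(w)\|+1\big)\big(\|w_n-q_n\|+r\big)+\|w_n^*\|\,\|w_n-q_n\| .$$

The right side is bounded independently of $n$ and $e$. Taking the supremum over $e$ shows that $(q_n^*)$ is bounded in $X^*$. Since $X$ and $X^*$ are reflexive, $(q_n)$ and $(q_n^*)$ converge weakly along a common subsequence, and the rest of Step 2 applies word for word. ■

Testing against a small ball in this way is the usual device for bounding the values of a monotone operator.

## 5 Concluding remarks

The proof shows where each assumption enters. Strong monotonicity bounds the difference quotients and turns their weak convergence into strong convergence. Semi-differentiability is invoked only along strongly convergent sequences, so $D_sA(x_0)$ need be neither linear nor weakly continuous. Proto-differentiability is used only to approximate points of $G$ by points of $G_{t_n}$.

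Maximality of the operators $B(t,\cdot)$ matters only for the existence of $x(t)$. Maximality of the proto-derivative is used to know that $G$ is nonempty and to place $(q,q^*)$ in $G$. In infinite dimensions it is a separate hypothesis, since a graph limit of maximal monotone operators need not be maximal; see [1] and [12, Section 3.3].
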